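# A Short Analysis of Stochastic Gradient Descent with One Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahdavi, Yang, Jin, Zhu and Yi showed that stochastic gradient descent can postpone projection onto the feasible set until its last iteration. With high probability, their primal-dual algorithm has error $O(1/\sqrt T)$ on convex objectives, and their smoothed algorithm has error $O(\ln T/T)$ on strongly convex ones. We give short proofs of both theorems, for the same algorithms, parameters and assumptions, with explicit constants. The final projection is paid for by a choice of multiplier, so no rate for the constraint violation is needed. One elementary supermartingale controls all the noise. Our proof of the second theorem also closes a gap in the original argument, whose regret lemma fails at the stated step size.

## 1 Introduction

Stochastic gradient descent (SGD) is popular in large-scale learning because its iterations are cheap. A complicated domain can erase this advantage, since each update must be projected back onto it. For the positive semidefinite cone, this means one eigendecomposition per step.

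Mahdavi et al. [6] proved that a single projection suffices. Their main result concerns a primal-dual method that reaches the optimal $O(1/\sqrt T)$ rate without knowing how strongly the constraint must be penalized. Their proof first derives a regret bound containing the squared constraint violation. It then extracts a rate for the distance from the averaged iterate to the domain, and finally converts that distance into a loss in the objective.

This note shows that the passage through feasibility can be removed. The objective value after projection is at most the Lagrangian before projection, evaluated at one of two explicit multipliers. The basic inequality for a projected step bounds that Lagrangian directly. Our contributions are as follows:

- We prove the $O(1/\sqrt T)$ theorem of [6] with one telescoping sum and one exponential moment. The proof needs no bound on the dual iterates, rate for infeasibility, quoted large-deviation theorem or union bound.
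- We derive the $O(\ln T/T)$ theorem from the same two lemmas, at the step size $1/(2\beta t)$ stated in [6]. An example shows that the original argument does not apply at this step size.

## 2 Related Works

The closest work is [6], which contains the only earlier proof of Theorem 1 that we know. Later papers on reducing projections mostly minimize a penalized objective with a fixed weight. Chen et al. [1] isolate the geometric error bound used in [6]. Yang et al. [12] turn it into a general reduction, and Deng et al. [3] extend the approach to nonconvex problems. Cotter et al. [2] compare the penalized objective with the objective after projection, and our Lemma 1 is contained in their argument.

A fixed penalty gives a short route to the $O(1/\sqrt T)$ rate, but for a different algorithm, whose weight must be set using the boundary constant $\rho$ defined below. It does not prove Theorem 1, whose algorithm does not use $\rho$.

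Our other tools also have precedents. Nemirovski et al. [7] treat a primal-dual update as one projected step, and they use the inequality $e^a\le a+e^{a^2}$. Xu [11, Lemma 3.2] chooses a comparison multiplier according to the sign of the final constraint value, obtaining separate bounds in expectation on optimality and feasibility. Liu et al. [5, Lemma 2.2] bound the linear and quadratic noise terms in a joint exponential moment. Our Lemma 2 is a variant in which one line replaces their power series and case analysis. The induction in Section 5.2 follows ideas of Rakhlin et al. [8], with the truncation used by Gorbunov et al. [4].

What we add is the short proof assembled from these tools, and the treatment of the step size in Theorem 2.

## 3 Preliminaries

All norms are Euclidean, $\Pi_{\mathcal C}$ denotes projection onto a closed convex set $\mathcal C$, and $[a]_+=\max(a,0)$. Let $f$ and $g$ be convex, with $g$ finite on $\mathbb R^d$ and negative somewhere. The problem is
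$$
\min_{x\in\mathcal K}f(x),\qquad \mathcal K=\{x:g(x)\le0\}\subseteq\mathcal B=\{x:\|x\|\le1\}.
$$
Let $x^*$ be a minimizer. The symbols $\nabla f$ and $\nabla g$ denote the subgradients selected by the oracles.

At a query point $x_t$, the algorithm receives an unbiased estimate $\widetilde\nabla f(x_t,\xi_t)$ of $\nabla f(x_t)$, where the $\xi_t$ are i.i.d. We write $\mathrm E_t$ for expectation given $\xi_1,\dots,\xi_{t-1}$. Thus the noise
$$
e_t=\widetilde\nabla f(x_t,\xi_t)-\nabla f(x_t)
$$
satisfies $\mathrm E_te_t=0$.

**Definition 1.** *A function $F$ is $\beta$-strongly convex on $\mathcal B$ if $F-\frac\beta2\|\cdot\|^2$ is convex there.*

In that case $F(y)\ge F(x)+\langle v,y-x\rangle+\frac\beta2\|y-x\|^2$ for $x,y\in\mathcal B$ and any subgradient $v$ of $F|_{\mathcal B}$ at $x$. One may take $v=0$ when $x$ minimizes $F$ on $\mathcal B$.

We use three textbook facts.

*Projected steps.* If $y^+=\Pi_{\mathcal C}(y-\eta d)$ and $w\in\mathcal C$, then expanding $\|y^+-w\|^2\le\|y-\eta d-w\|^2$ gives
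$$
\langle d,y-w\rangle\le\frac{\|y-w\|^2-\|y^+-w\|^2}{2\eta}+\frac\eta2\|d\|^2. \tag{1}
$$

*Optimality of a projection* [9, Corollary 23.7.1]. If $x\notin\mathcal K$ and $p=\Pi_{\mathcal K}(x)$, then $g(p)=0$ and $x-p$ is a positive multiple of some $v\in\partial g(p)$.

*Ville's inequality* [10]. A nonnegative supermartingale with $W_0=1$ satisfies $\Pr(\sup_nW_n\ge a)\le1/a$ for $a>0$. Theorem 1 needs this only at the final time, where it is Markov's inequality.

## 4 Algorithms and Main Results

The algorithms and assumptions are those of [6]. For all $x\in\mathcal B$:

**A1.** $\|\nabla f(x)\|\le G_1$, $\ \|\nabla g(x)\|\le G_2$ and $|g(x)|\le C_2$.

**A2.** $\mathrm E\exp\big(\|\widetilde\nabla f(x,\xi)-\nabla f(x)\|^2/\sigma^2\big)\le \exp(1)$.

On the boundary of the domain:

**A3.** There is $\rho>0$ such that $\|v\|\ge\rho$ whenever $g(p)=0$ and $v\in\partial g(p)$.

**Remark 1.** In [6], A3 is written with gradients and is applied to whichever subgradient certifies the final projection. For nonsmooth $g$ it therefore refers to all subgradients, as made explicit in [1, 2].

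Fix $\delta\in(0,1)$, and put
$$
\ell=1+\ln(2/\delta),\qquad \kappa=G_1/\rho .
$$

### 4.1 General Convex Objectives

The first algorithm descends in $x$ and ascends in $\lambda$ on $f(x)+\lambda g(x)-\frac\gamma2\lambda^2$. The map $\Pi_{\mathcal B}$ is only a rescaling.

> **Algorithm 1** (primal-dual updates [6])
>
> 1. Set $x_1=0$ and $\lambda_1=0$.
> 2. For $t=1,\dots,T$, set
> $$x_{t+1}=\Pi_{\mathcal B}\big(x_t-\eta(\widetilde\nabla f(x_t,\xi_t)+\lambda_t\nabla g(x_t))\big),\qquad \lambda_{t+1}=[(1-\gamma\eta)\lambda_t+\eta g(x_t)]_+ .$$
> 3. Return $\widetilde x_T=\Pi_{\mathcal K}(\widehat x_T)$, where $\widehat x_T=\frac1T\sum_{t=1}^Tx_t$.

**Theorem 1.** *Assume A1–A3. Let $M=G_1^2+C_2^2+\ell\sigma^2$, and run Algorithm 1 with $\gamma=G_2^2/\sqrt{MT}$ and $\eta=\gamma/(2G_2^2)$. If $T\ge T_0:=\max\{\ell,2G_2^2/M\}$, then with probability at least $1-\delta$,*
$$
f(\widetilde x_T)-f(x^*)\le(10+\kappa^2)\sqrt{\frac MT}+\frac{\kappa^2G_2^2}{\sqrt{MT}} .
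$$
*If $T<T_0$, the error is always at most $\max\{2G_1\sqrt\ell,\,3G_2\}/\sqrt T$.*

Since $\kappa^2/\sqrt M\le G_1/\rho^2$, the error is $O(1/\sqrt T)$ for every $T$, with a constant polynomially bounded in $\ln(2/\delta),G_1,G_2,C_2,\sigma$ and $1/\rho$. This is Theorem 1 of [6].

### 4.2 Strongly Convex Objectives

Here A1 and A2 are replaced by

**A4.** $\|\widetilde\nabla f(x,\xi)\|\le G_1$ and $\|\nabla g(x)\|\le G_2$ for all $x\in\mathcal B$.

Taking expectations gives $\|\nabla f(x)\|\le G_1$ as well. The second algorithm runs SGD on
$$
F(x)=f(x)+\phi(g(x)),\qquad \phi(a)=\gamma\ln\big(1+\exp(\lambda_0a/\gamma)\big).
$$

> **Algorithm 2** (smoothed penalty [6])
>
> 1. Set $x_1=0$.
> 2. For $t=1,\dots,T$, set
> $$x_{t+1}=\Pi_{\mathcal B}\big(x_t-\eta_t(\widetilde\nabla f(x_t,\xi_t)+\phi'(g(x_t))\nabla g(x_t))\big).$$
> 3. Return $\widetilde x_T=\Pi_{\mathcal K}(\widehat x_T)$, where $\widehat x_T=\frac1T\sum_{t=1}^Tx_t$.

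**Theorem 2.** *Assume A3 and A4, and let $f$ be $\beta$-strongly convex on $\mathcal B$. For $T\ge2$, run Algorithm 2 with $\eta_t=1/(2\beta t)$, $\gamma=\ln T/T$ and $\lambda_0\ge G_1/\rho$. Put $G=2G_1+\lambda_0G_2$. Then with probability at least $1-\delta$,*
$$
f(\widetilde x_T)-f(x^*)\le\frac{203\,G^2\ell\,(1+\ln T)}{\beta T}+\frac{\ln T}{T}.
$$

This implies Theorem 2 of [6]. It also admits $\lambda_0=G_1/\rho$, because the factor $1/(\lambda_0\rho-G_1)$ of the original proof does not arise.

## 5 Convergence Rate Analysis

### 5.1 Proof of Theorem 1

We begin with two lemmas, which serve both theorems. The first bounds the cost of the projection.

**Lemma 1.** *For every $x\in\mathcal B$, $\ f(\Pi_{\mathcal K}(x))\le f(x)+\kappa[g(x)]_+$.*

*Proof.* The claim is trivial for $x\in\mathcal K$. Otherwise let $p=\Pi_{\mathcal K}(x)$, and take $v\in\partial g(p)$ pointing along $x-p$. Then $g(x)\ge\langle v,x-p\rangle\ge\rho\|x-p\|$, while $f(p)-f(x)\le G_1\|x-p\|$. $\square$

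The second controls the noise and its square together.

**Lemma 2.** *Let the vector $u_t$ be determined by $\xi_1,\dots,\xi_{t-1}$, and the vector $\varepsilon_t$ by $\xi_1,\dots,\xi_t$. Suppose that $\|u_t\|\le1$, $\mathrm E_t\varepsilon_t=0$ and $\mathrm E_t\exp(\|\varepsilon_t\|^2)\le\exp(c_t)$, for constants $c_t\ge0$ with $\sum_{t\le T}c_t\le\ell$. Then with probability at least $1-\delta$,*
$$
\sum_{t\le n}\big(\langle u_t,\varepsilon_t\rangle+\|\varepsilon_t\|^2\big)\le4\ell\qquad\text{for all }n\le T.
$$

*Proof.* Every real $a$ satisfies $e^a\le a+e^{a^2}$: use $e^a\le1+a+a^2$ if $a\le1$, and $a\le a^2$ otherwise. Put $a_t=\langle u_t,\varepsilon_t\rangle$ and $b_t=\|\varepsilon_t\|^2\ge a_t^2$. Then
$$
\mathrm E_te^{(a_t+b_t)/2}\le\tfrac12\mathrm E_t\big(e^{a_t}+e^{b_t}\big)\le\mathrm E_t\big(\tfrac12a_t+e^{b_t}\big)\le e^{c_t}.
$$
So $W_n=\exp\sum_{t\le n}\big(\frac12(a_t+b_t)-c_t\big)$ is a supermartingale. With probability at least $1-e^{-\ell}\ge1-\delta$ it stays below $e^\ell$. Taking logarithms gives the claim. $\square$

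*Proof of Theorem 1.* If $T<T_0$, the error is at most $2G_1\le2G_1\sqrt{T_0/T}$, which gives the stated bound because $G_1^2\le M$. Now let $T\ge T_0$, so that $\ell/T\le1$ and $\gamma^2\le G_2^2/2$.

The pair $y_t=(x_t,\lambda_t)$ takes projected steps $y_{t+1}=\Pi_{\mathcal B\times[0,\infty)}(y_t-\eta d_t)$, where
$$
d_t=\big(\nabla f(x_t),-g(x_t)\big)+(e_t,0)+\lambda_t\big(\nabla g(x_t),\gamma\big).
$$
Let $w=(x^*,\mu)$ with any $\mu\ge0$, and let $\zeta_t=\langle x^*-x_t,e_t\rangle$. Apply the subgradient inequalities for $f$ and $g$, with $g(x^*)\le0$. The terms $\pm\lambda_tg(x_t)$ cancel, leaving
$$
\langle d_t,y_t-w\rangle\ge f(x_t)+\mu g(x_t)-f(x^*)+\gamma\lambda_t(\lambda_t-\mu)-\zeta_t .
$$
Since $\|a+b+c\|^2\le4\|a\|^2+4\|b\|^2+2\|c\|^2$ and $\eta(G_2^2+\gamma^2)\le\frac34\gamma$, we also have
$$
\tfrac\eta2\|d_t\|^2\le2\eta M+2\eta\|e_t\|^2+\tfrac34\gamma\lambda_t^2 .
$$
Insert both estimates into (1). The dual iterate disappears, because its total contribution is $\gamma(\lambda_t\mu-\lambda_t^2/4)\le\gamma\mu^2$. Averaging over $t$, and using convexity and $\|y_1-w\|^2\le1+\mu^2$, we get
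$$
f(\widehat x_T)+\mu g(\widehat x_T)-f(x^*)\le\frac{1+\mu^2}{2\eta T}+2\eta M+\gamma\mu^2+\frac1T\sum_{t\le T}\big(\zeta_t+2\eta\|e_t\|^2\big). \tag{2}
$$

On each sample path, (2) holds for all $\mu\ge0$. Choose $\mu=\kappa$ if $g(\widehat x_T)>0$, and $\mu=0$ otherwise. By Lemma 1, the left side is then at least $f(\widetilde x_T)-f(x^*)$.

To bound the sum, apply Lemma 2 with $u_t=(x^*-x_t)/2$ and $\varepsilon_t=se_t$, where $s=\sqrt{\ell/T}/\sigma$. By A2 and Jensen's inequality, we may take $c_t=\ell/T\le1$. Since $\eta=1/(2\sqrt{MT})\le s$, with probability at least $1-\delta$,
$$
\sum_{t\le T}\big(\zeta_t+2\eta\|e_t\|^2\big)\le\frac2s\sum_{t\le T}\big(\langle u_t,\varepsilon_t\rangle+\|\varepsilon_t\|^2\big)\le\frac{8\ell}s\le8\sqrt{MT}.
$$
Substituting this into (2), with $\mu\le\kappa$ and $1/(2\eta T)=2\eta M=\sqrt{M/T}$, proves the theorem. $\square$

**Remark 2.** The proof in [6] maximizes its analogue of (2) over $\mu$, which creates the term $[g(\widehat x_T)]_+^2$. Removing that term takes a lower bound on $f(\widehat x_T)$, a quadratic inequality for $\|\widehat x_T-\widetilde x_T\|$, and a second use of the regret bound. The choice $\mu\in\{0,\kappa\}$ replaces all of these steps. Lemma 2 replaces a cited martingale inequality, a separate tail bound for $\sum_t\|e_t\|^2$, and the union bound joining them.

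### 5.2 Proof of Theorem 2

The function $\phi$ is convex, with $0\le\phi'\le\lambda_0$. Hence $F$ is $\beta$-strongly convex, with subgradient $\nabla F=\nabla f+\phi'(g)\nabla g$. The vectors $\nabla F(x_t)$, $e_t$ and $\nabla F(x_t)+e_t$ all have norm at most $G$.

Let $z$ minimize $F$ on $\mathcal B$. Since $\phi(a)\ge\lambda_0[a]_+$, Lemma 1 gives $f(\widetilde x_T)\le F(\widehat x_T)$. Also $F(z)\le F(x^*)\le f(x^*)+\gamma\ln2$. Therefore
$$
f(\widetilde x_T)-f(x^*)\le F(\widehat x_T)-F(z)+\gamma. \tag{3}
$$

We separate the quadratic part of $F$ from the rest. Define
$$
h(x)=F(x)-F(z)-\tfrac\beta2\|x-z\|^2,\qquad r_t=\|x_t-z\|^2,\qquad \zeta_t=\langle z-x_t,e_t\rangle .
$$
By strong convexity, $h$ is convex and nonnegative on $\mathcal B$, and
$$
h(x_t)+\beta r_t\le\langle\nabla F(x_t),x_t-z\rangle. \tag{4}
$$
Combining (4) with (1) gives
$$
h(x_t)+\beta t\,r_{t+1}\le\beta(t-1)r_t+\frac{G^2}{4\beta t}+\zeta_t .
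$$
With $H=1+\ln T$, this telescopes to
$$
\sum_{t\le n}h(x_t)+\beta n\,r_{n+1}\le\frac{G^2H}{4\beta}+\sum_{t\le n}\zeta_t\qquad(n\le T). \tag{5}
$$

Let $R=9G\sqrt{\ell H}/\beta$, and let $I_t$ be the indicator of the event $tr_t\le R^2$. Apply Lemma 2 with
$$
u_t=\frac{I_t\sqrt t\,(z-x_t)}R,\qquad c_t=\frac\ell{tH},\qquad \varepsilon_t=\frac{\sqrt{c_t}\,e_t}G .
$$
With probability at least $1-\delta$,
$$
\sum_{t\le n}I_t\zeta_t\le4RG\sqrt{\ell H}=\tfrac49\beta R^2\qquad\text{for all }n\le T.
$$

On this event, we show by induction that every $I_t$ equals $1$. First, (4) gives $\beta r_1\le G\sqrt{r_1}$, so $I_1=1$. Suppose $I_1=\dots=I_n=1$. Since $G^2H/(4\beta)\le\beta R^2/18$, the right side of (5) is at most $\beta R^2/2$. As $h\ge0$, we obtain $(n+1)r_{n+1}\le2nr_{n+1}\le R^2$, so $I_{n+1}=1$.

Consequently $\|\widehat x_T-z\|\le\frac1T\sum_{t\le T}R/\sqrt t\le2R/\sqrt T$. Also $h(\widehat x_T)\le\beta R^2/(2T)$, by convexity and (5) with $n=T$. Thus
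$$
F(\widehat x_T)-F(z)=h(\widehat x_T)+\tfrac\beta2\|\widehat x_T-z\|^2\le\frac{5\beta R^2}{2T}\le\frac{203\,G^2\ell H}{\beta T}.
$$
Together with (3), this proves the theorem. $\square$

**Remark 3.** Lemma 3 of [6] would imply $\mathrm E\sum_{t\le T}(F(x_t)-F(x^*))=O(\ln T)$. This is false for $\eta_t=1/(2\beta t)$. In one dimension, take $f(x)=x^2/2$, $\beta=1$ and $g(x)=\max\{|x|,\frac12\}-\frac34$. Let the oracle return $x+\xi$, with $\xi$ uniform on $\{\pm\frac12\}$. The iterates stay in $(-\frac12,\frac12)$, where $g$ is constant, and satisfy
$$
x_{t+1}=\Big(1-\frac1{2t}\Big)x_t-\frac{\xi_t}{2t},\qquad t\,\mathrm Ex_{t+1}^2\ge(t-1)\,\mathrm Ex_t^2+\frac1{16t}.
$$
So $\mathrm Ex_{t+1}^2\ge\ln t/(16t)$, and the expected regret is $\Omega(\ln^2T)$. Our proof avoids the extra logarithm by averaging the distances $\|x_t-z\|$ before squaring them.

The example also shows that the product $\ell\ln T$ in Theorem 2 is necessary. Unrolling the recursion, the coefficient of $\xi_j$ in $\widehat x_T$ has size $O(1/\sqrt{jT})$, and exactly this order for $j\le T/2$. Hence $\widehat x_T$ has variance $\Theta(\ln T/T)$, and it is asymptotically normal by Lindeberg's theorem. For fixed small $\delta$ and large $T$, the $(1-\delta)$-quantile of the error $\widehat x_T^2/2$ therefore has order $\ln(1/\delta)\ln T/T$.

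## 6 Conclusions

Both one-projection theorems of [6] follow from the inequality for a projected step and two short lemmas. The projection is charged to the Lagrangian or penalized objective that the algorithm already controls, so feasibility needs no analysis of its own. The resulting proofs keep the original algorithms and parameters and give explicit constants.
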